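# Minimax adaptive estimation of a conditional hazard rate with censoring indicators missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a hazard rate given a real covariate when censoring indicators are missing at random. The oracle inequality of Brunel, Comte and Guilloux contains the full risk of an auxiliary regression estimator. We prove an oracle inequality for a new data-driven estimator, in which this risk is replaced by second-order terms. We also prove a matching lower bound. Let $\bar\alpha$ and $\bar\beta$ be the mean anisotropic regularities of a hazard rate bounded away from zero and of the auxiliary regression. In the range of regularities studied by these authors, the minimax risk is of order $n^{-\bar\alpha/(\bar\alpha+1)}+n^{-2/(1+1/\bar\alpha+1/\bar\beta)}$. It is attained adaptively, with no logarithmic loss and no smoothness of the covariate density or of the missingness mechanism. We also determine the gain from a smooth missingness mechanism.

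**Keywords:** Missing at random - conditional hazard rate - oracle inequality - minimax rates - anisotropy.

## 1. Introduction

Let $T$ be a lifetime, $C$ a censoring time and $X$ a real covariate. Put $Y=T\wedge C$ and $\delta=\mathbf 1(T\le C)$, and let $\xi\in\{0,1\}$ indicate whether $\delta$ is recorded. From $n$ copies of $(X,Y,\xi,\xi\delta)$, we want to estimate the hazard rate $\lambda(x,y)$ of $T$ given $X=x$. The indicator is missing at random (MAR): $\xi$ and $\delta$ are independent given $(X,Y)$. The problem involves two nuisance functions,
$$\zeta(x,y)=\mathbb E(\delta\mid X=x,Y=y),\qquad \pi(x,y)=\mathbb E(\xi\mid X=x,Y=y).$$

Survival functions with missing indicators were studied by van der Laan and McKeague (1998), Subramanian (2006) and Wang and Shen (2008). For the conditional hazard rate with all indicators recorded, the minimax rate is $n^{-\bar\alpha/(\bar\alpha+1)}$; see Comte *et al.* (2011) and, for sharp constants, Efromovich (2024).

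Under MAR, the best result we know is that of Brunel, Comte and Guilloux (2013), hereafter BCG. They impute the missing indicators with an estimator of $\zeta$, whose risk is then added to their bound. Their final rate is
$$n^{-\bar\alpha/(\bar\alpha+1)}+n^{-\bar\beta/(\bar\beta+1)},\tag{1}$$
which is the complete-data rate only if $\bar\beta\ge\bar\alpha$.

We show that the true threshold is $\bar\beta\ge\bar\alpha/(\bar\alpha+1)$, and we find the minimax rate below it. In particular, a Lipschitz $\zeta$ costs nothing in rate, however smooth $\lambda$ is and however rough $\pi$ is.

Rates of this form are known for conditional treatment effects (Kennedy *et al.*, 2024; Liu and Neykov, 2026). Those results are isotropic, use tuning that depends on the regularities, and require conditions on the design density. Hou and Li (2026) show that a rough design can slow the pointwise rate in that problem. Here the density of $(X,Y)$ is rough, and the regularities are anisotropic and unknown.

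Section 2 defines the estimator. Section 3 states the results and their limitations, and Section 4 contains the proofs.

## 2. Definition of the estimator

### 2.1. Choice of the contrast

After rescaling time, we estimate $\lambda$ on $A=[0,1]^2$. The norm, scalar product and distance of $\mathbb L^2(A)$ are $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $d$. Let $h$ be the hazard rate of $Y$ given $X$, and put $G(x,y)=\mathbb P(Y\ge y\mid X=x)$ and $f=f_XG$.

- **(A0)** The observations are i.i.d. and MAR holds. The covariate has a density $f_X$ on $[0,1]$. Given $X$, the times $T$ and $C$ are independent, with hazard rates $\lambda$ and $\lambda_C$.
- **(A1)** For some unknown $M$, we have $1/M\le f\le M$, $1/M\le h\le M$ and $\pi\ge1/M$ on $A$.

Since $(X,Y)$ has density $fh$, (A1) is equivalent to conditions (A1)–(A3) and (B1) of BCG.

We have $h=\lambda+\lambda_C$ and $\lambda=\zeta h$. Events with $\xi=1$ occur at rate $p=\pi h$, and events with $\xi\delta=1$ at rate $q=\pi\lambda$. Thus $h$, $p$ and $q$ are rates of observed events, and
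$$\lambda\,p=h\,q.\tag{2}$$
We estimate integrals of the product $hq$ directly. As for quadratic functionals (Bickel and Ritov, 1988; Robins *et al.*, 2008), this can be done at resolutions where neither factor can be estimated.

Define the integer $J$ by $2^J\le n/\log^4n<2^{J+1}$. Cut the range of $X$ into $2^J$ equal strips, and let $I(x)$ be the strip containing $x$. Set
$$g^\circ(x,y)=\frac{\int_{I(x)}g(x',y)f_X(x')dx'}{\int_{I(x)}f_X(x')dx'},\qquad \bar g=\frac{(Gg)^\circ}{G^\circ}.$$
For example, $\bar h$ is the hazard rate of $Y$ given the strip of $X$.

Given a subsample, let $R_i$ count its members $i'$ with $X_{i'}\in I(X_i)$ and $Y_{i'}\ge Y_i$. For bounded $\psi$, put
$$\hat h(\psi)=\sum_i\frac{\mathbf 1(Y_i\le1)}{R_i}\int_{I(X_i)}\psi(x,Y_i)\,dx.$$
Define $\hat p(\psi)$ and $\hat q(\psi)$ by inserting the factors $\xi_i$ and $\xi_i\delta_i$ in this sum. These are stratified Nelson–Aalen estimators, as in McKeague and Utikal (1990).

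### 2.2. Computing the estimators

Fix an integer $r\ge1$. For $m\in\mathbb N^2$, write $|m|=m_1+m_2$ and $D_m=2^{|m|}$. Inequalities and maxima between pairs are coordinatewise. The grid $m$ cuts $A$ into cells of size $2^{-m_1}\times2^{-m_2}$. Let $H_m$, $S_m$ and $U_m$ be the piecewise polynomials on this grid of degree at most $0$, $r$ and $3r$ in each variable.

The collection $\mathcal W$ consists of the integer triples $w=(m,k,K)$ such that
$$m\le k\le(J,J),\qquad \max(k_1+m_2,\ m_1+k_2)\le K\le|k|.\tag{3}$$
Let $V_w$ be the sum of the spaces $U_l$ with $m\le l\le k$ and $|l|\le K$. This is $U_k$ if $K=|k|$, and a truncated hyperbolic cross otherwise (see Dũng *et al.*, 2018). Its dimension $N_w$ is at least $2^K$, and at most a constant times $\min\{D_k,(K+1)2^K\}$.

Take two disjoint subsamples. From the first, compute $\hat h_w=\sum_a\hat h(\chi_a)\chi_a$, where $(\chi_a)$ is an orthonormal basis of $V_w$. From the second, compute $\hat p$ and $\hat q$. The empirical residual of (2) is
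$$\hat\Gamma_w(\ell,\phi)=\hat q(\phi\,\hat h_w)-\hat p(\phi\,\ell).\tag{4}$$

Let $(\varphi_a)$ be the orthonormal basis of $S_m$ made of Legendre polynomials on its cells. For a linear form $L$ on $S_m$, put $|L|_m^2=\sum_aL(\varphi_a)^2$, which is its squared operator norm. Using the first two quarters of the data in (4), define
$$\hat\lambda_{w,b}=\operatorname*{argmin}_{\ell\in S_m,\ \|\ell\|_\infty\le b}\ |\hat\Gamma_w(\ell,\cdot)|_m^2.$$
This is a convex problem, and we take its solution of smallest norm.

### 2.3. Model selection by penalization

Consider all indices $\iota=(w,b,\nu)$, where $w\in\mathcal W$ and the integers $b,\nu$ satisfy
$$1\le b\le(\log n)^{1/4},\qquad \max(m_1,m_2,\log_2\log n)\le\nu\le J.$$
Write $\hat\lambda_\iota=\hat\lambda_{w,b}$ and $\phi_{\iota\iota'}=(\hat\lambda_\iota-\hat\lambda_{\iota'})/\|\hat\lambda_\iota-\hat\lambda_{\iota'}\|$, with $0/0=0$.

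For each $\nu$, let $w(\nu)=((\nu,\nu),(J,J),\nu+J)\in\mathcal W$. In the second half of the data, form $2\nu+1$ pairs of subsamples, all disjoint and of size $\lfloor n/(8\nu+4)\rfloor$. Let $\check\Gamma_\nu(\ell,\phi)$ be the median of the resulting values of $\hat\Gamma_{w(\nu)}(\ell,\phi)$. With $\operatorname{pen}(\nu)=\sqrt{2^\nu/n}$, set
$$\operatorname{crit}(\iota)=\operatorname{pen}(\nu)+\max_{\iota'}\Big(|\check\Gamma_{\nu\vee\nu'}(\hat\lambda_\iota,\phi_{\iota\iota'})|-\operatorname{pen}(\nu\vee\nu')\Big)_+ .$$
Our estimator is $\tilde\lambda=\hat\lambda_{\hat\iota}$, where $\hat\iota$ minimizes this criterion. It depends only on the data and on $r$.

Comparison along normalized differences is borrowed from Goldenshluger (2009), the form of the criterion from Goldenshluger and Lepski (2011), and the use of medians from Nemirovsky and Yudin (1983).

## 3. Results

The symbol $\lesssim$ denotes an inequality up to a constant, valid for $n\ge n_0$. The constant and $n_0$ depend only on $M$, on $r$, and on the regularities when these are present.

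### 3.1. Main theorem

Let $\lambda_m$ be the projection of $\lambda$ on $S_m$. Consider the functions that are, in the $j$th variable, polynomial of degree at most $r$ on each dyadic interval of length $2^{-i}$. Let $e_j(i)$ be the $\mathbb L^2$ distance from $\bar h$ to this set, and $\varepsilon_j(i)\le1$ the uniform distance from $\pi^\circ$ to it. Define
$$B^\circ=\|\lambda-\lambda^\circ\|+\|h-h^\circ\|\,\|\pi-\pi^\circ\|_\infty,$$
$$B_w=B^\circ+\sum_{j=1}^2e_j(k_j)\varepsilon_j(k_j)+\sum_{\substack{m\le l<k\\ |l|\ge K-1}}\min_je_j(l_j)\,\min_j\varepsilon_j(l_j).\tag{5}$$
The term $B^\circ$ is a discretization error at scale $\log^4n/n$. The last sum is empty when $K=|k|$.

**Theorem 1.** *Under (A0)–(A1),*
$$\mathbb E\|\tilde\lambda-\lambda\|^2\lesssim\inf_{w\in\mathcal W}\Big\{\|\lambda-\lambda_m\|^2+\frac{D_m+\log n}{n}+B_w^2+\frac{D_m+\log^4n}{n}\cdot\frac{N_w}{n}\Big\}.\tag{6}$$
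*Moreover, with infima over grids having at most $\sqrt n$ intervals in each direction,*
$$\mathbb E\|\tilde\lambda-\lambda\|^2\lesssim\inf_m\Big\{d^2(\lambda,H_m)+\frac{D_m+\log n}n\Big\}+\inf_k\Big\{d^2(\zeta,H_k)+\frac{2^{k_1}+2^{k_2}}n\Big\}.\tag{7}$$

In the bound of BCG, the nuisance function contributes a squared bias and a variance. In (6), each receives an extra factor. The variance $N_w/n$ is multiplied by essentially $D_m/n$. The bias, now expressed through $h=\lambda/\zeta$, is multiplied by an approximation error of $\pi$.

Inequality (7) allows a direct comparison. Theorems 1 and 2 of BCG, combined for histograms, give the same bound in empirical norm with the product $2^{k_1}2^{k_2}$ in place of the sum. Their models already satisfy $D_m\ge\log n$.

### 3.2. Consequence on the rate

Let $\omega_j(g,t)$ and $\omega_j^\infty(g,t)$ be the moduli of smoothness of order $r+1$ in direction $j$, in $\mathbb L^2(A)$ and in the uniform norm. Take $\alpha\in(0,r]^2$ and $\beta,\gamma\in[0,r]^2$. The class $\mathcal P(\alpha,\beta,\gamma)$ consists of the laws satisfying (A0)–(A1), $\zeta\ge1/M$ on $A$, and
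$$\omega_j(\lambda,t)\le Mt^{\alpha_j},\qquad\omega_j(\zeta,t)\le Mt^{\beta_j},\qquad\omega_j^\infty(\pi,t)\le Mt^{\gamma_j}\qquad(t>0,\ j=1,2).$$
A zero exponent means that the condition is omitted. The first two conditions are the anisotropic Besov conditions of BCG, whose setting corresponds to $\gamma=0$ and $\alpha_j,\beta_j>1/2$.

Let $\bar\alpha$ and $\bar\beta$ be the harmonic means, put $s_j=\beta_j+\gamma_j$, and define
$$\bar s=\min_{u\ge0,\ u_1+u_2=2}\Big(\max_j\beta_ju_j+\max_j\gamma_ju_j\Big),\qquad \mathcal R_n=n^{-\frac{\bar\alpha}{\bar\alpha+1}}+n^{-\frac2{1+1/\bar\alpha+1/\bar s}}.$$
If the vectors $\beta$ and $\gamma$ are proportional, which includes $\gamma=0$, then $\bar s$ is the harmonic mean of $s_1$ and $s_2$. We assume:

- **(R)** Either $s_1,s_2\ge1/2$, or each of $\alpha,\beta,\gamma$ has equal coordinates and $s_1>0$.

**Corollary 1.** *Under (R),*
$$\sup_{\mathcal P(\alpha,\beta,\gamma)}\mathbb E\|\tilde\lambda-\lambda\|^2\lesssim\mathcal R_n$$
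*if $\beta$ and $\gamma$ are proportional or if $\bar s>\bar\alpha/(\bar\alpha+1)$. In the remaining cases, the bound holds with $\mathcal R_n\log^4n$.*

### 3.3. Lower bound

**Theorem 2.** *Under (R), for $M$ large enough in terms of $r,\alpha,\beta,\gamma$,*
$$\inf_{\hat\lambda}\ \sup_{\mathcal P(\alpha,\beta,\gamma)}\mathbb E\|\hat\lambda-\lambda\|^2\gtrsim\mathcal R_n,$$
*where the infimum is over all estimators. This holds even if $X$ is known to be uniform.*

Taking $\gamma=0$ in Corollary 1 and Theorem 2 gives the following.

**Corollary 2.** *Let $\beta_1,\beta_2\ge1/2$ and let $M$ be large enough. The minimax risk over $\mathcal P(\alpha,\beta,0)$ is of exact order*
$$n^{-\bar\alpha/(\bar\alpha+1)}+n^{-2/(1+1/\bar\alpha+1/\bar\beta)},$$
*and $\tilde\lambda$ attains it. The complete-data rate is attainable if and only if $\bar\beta\ge\bar\alpha/(\bar\alpha+1)$.*

This improves (1) by a power of $n$ whenever $\bar\beta<\bar\alpha$. For $\bar\alpha=4$ and $\bar\beta=1$, the rate $n^{-1/2}$ becomes $n^{-4/5}$. For $\bar\alpha=4$ and $\bar\beta=2/3$, the rate $n^{-2/5}$ becomes $n^{-8/11}$.

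**Remark 1.** BCG do not assume $\zeta\ge1/M$, and neither does Theorem 1. In Corollary 1, this condition only transfers regularity to $h=\lambda/\zeta$. It can therefore be dropped if the regularity $\beta$ is imposed on $\lambda_C$ instead of $\zeta$. It can also be dropped when $\gamma=0$ and $\beta_1,\beta_2<1$, if one accepts a non-adaptive estimator (see the end of Section 4.6).

**Remark 2.** We do not determine the rate outside (R), nor the exact power of $\log n$ in the last case of Corollary 1. The threshold $n_0$ given by the proof is very large, and we make no claim about small samples.

## 4. Proofs

### 4.1. Proof of Theorem 1

Call a function *strip-constant* if it depends on $x$ only through $I(x)$. By (A1), the averages $g\mapsto g^\circ$ and $g\mapsto\bar g$ are bounded operators on $\mathbb L^2$ and $\mathbb L^\infty$. They commute with multiplication by strip-constant functions. Hence
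$$\|g-g^\circ\|+\|g-\bar g\|\lesssim\|g-v\|\quad\text{for every strip-constant }v.\tag{8}$$
Also, $M^{-2}\le\bar p\le M$.

Let $\Pi_w$ be the orthogonal projection on $V_w$. This space is stable under multiplication by $H_m$. It is therefore the orthogonal sum of its restrictions to the cells $Q$ of the grid $m$, each of dimension $N_w/D_m$. For $\phi\in S_m$, equivalence of norms on polynomials gives
$$\sup_Q\phi^2\lesssim D_m\int_Q\phi^2.\tag{9}$$
Since $\int_Q(\Pi_w\bar h)^2\le M^2/D_m$, it follows that
$$\|\phi\,\Pi_w\bar h\|\lesssim\|\phi\|,\qquad\phi\in S_m.\tag{10}$$
Likewise, $\|\lambda_m\|_\infty\le b_0$ for an integer $b_0=b_0(M,r)$.

The deterministic counterpart of (4) is
$$\Gamma_w(\ell,\phi)=\langle\bar q,\phi\,\Pi_w\bar h\rangle-\langle\bar p,\phi\ell\rangle.$$
The next four results are proved in Sections 4.2–4.5.

**Lemma 1.** *For a subsample of size $n'\ge n/\log^2n$, $g\in\{h,p,q\}$ and bounded $\psi$,*
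$$\mathbb E\big(\hat g(\psi)-\langle\bar g,\psi\rangle\big)^2\lesssim\|\psi\|^2/n'.$$

**Lemma 2.** *For subsamples of size $n'\ge n/\log^2n$, bounded $\ell$, and $\phi\in S_m$ with $\|\phi\|\le1$,*
$$\mathbb E\big(\hat\Gamma_w(\ell,\phi)-\Gamma_w(\ell,\phi)\big)^2\lesssim\frac{1+\|\ell\|_\infty^2}{n'}+\frac{N_w}{n'^2}.$$

**Lemma 3.** *Let $w=(m,k,K)\in\mathcal W$. Let $w'=(m',k',K')$ be either $w$, or $w(\mu)$ with $\max(m_1,m_2,K-J)\le\mu\le J$.*

*(i) We have $|\Gamma_{w'}(\lambda,\cdot)|_{m'}\lesssim\|\lambda-\lambda_m\|+B_w$.*

*(ii) If $K=|k|$, and $\mu\ge k_1\vee k_2$ in the second case, then $|\Gamma_{w'}(\lambda,\cdot)|_{m'}\lesssim d(\zeta,H_k)+d(\lambda,H_k)$.*

**Proposition 1.** *For every $w\in\mathcal W$,*
$$\mathbb E\|\hat\lambda_{w,b_0}-\lambda\|^2\lesssim\|\lambda-\lambda_m\|^2+|\Gamma_w(\lambda,\cdot)|_m^2+\frac{D_m}n\Big(1+\frac{N_w}n\Big).$$

We first control the noise in the criterion. Writing $\mu=\nu\vee\nu'$, let
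$$Z=\max_{\iota,\iota'}\Big(|(\check\Gamma_\mu-\Gamma_{w(\mu)})(\hat\lambda_\iota,\phi_{\iota\iota'})|-\operatorname{pen}(\mu)\Big)_+ .$$
Condition on the first half of the data. We have $\phi_{\iota\iota'}\in S_{(\mu,\mu)}$ and $N_{w(\mu)}\lesssim2^{\mu+J}\log n$. By Lemma 2, each value entering the median has mean square error at most $\tau_n\operatorname{pen}^2(\mu)$, where
$$\tau_n\lesssim\max_{\log_2\log n\le\mu\le J}\Big(\mu2^{-\mu}\sqrt{\log n}+\frac{\mu^2}{\log^3n}\Big)\longrightarrow0.$$

If the squared error of the median exceeds $z$, so do the squared errors of $\mu+1$ of the $2\mu+1$ independent values. This has probability at most $(4\tau_n\operatorname{pen}^2(\mu)/z)^{\mu+1}$. There are at most $\log^{14}n\le2^{14\mu}$ pairs $(\iota,\iota')$. Integrating over $z\ge\operatorname{pen}^2(\mu)$, we get for large $n$
$$\mathbb EZ^2\le\frac1n\sum_{\mu\ge1}2^{15\mu}(4\tau_n)^{\mu+1}\le\frac1n.$$

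Now fix an index $\iota^*=(w,b_0,\nu^*)$. Put $\ell^*=\hat\lambda_{\iota^*}$ and $B^*=\max_{\nu^*\le\mu\le J}|\Gamma_{w(\mu)}(\lambda,\cdot)|_{(\mu,\mu)}$. Then
$$\operatorname{crit}(\iota^*)\le\operatorname{pen}(\nu^*)+Z+B^*+M\|\ell^*-\lambda\|.$$
Take $\mu=\hat\nu\vee\nu^*$. Since $\operatorname{crit}(\hat\iota)\le\operatorname{crit}(\iota^*)$, we have $\operatorname{pen}(\mu)\le\operatorname{crit}(\iota^*)$. Using $\bar p\ge M^{-2}$,
$$\begin{aligned}M^{-2}\|\tilde\lambda-\ell^*\|&\le|\Gamma_{w(\mu)}(\tilde\lambda,\phi_{\hat\iota\iota^*})|+|\Gamma_{w(\mu)}(\ell^*,\phi_{\iota^*\hat\iota})|\\&\le\operatorname{crit}(\hat\iota)+\operatorname{crit}(\iota^*)+4\operatorname{pen}(\mu)+2Z\ \le\ 6\operatorname{crit}(\iota^*)+2Z.\end{aligned}$$
Therefore
$$\mathbb E\|\tilde\lambda-\lambda\|^2\lesssim\mathbb E\|\hat\lambda_{w,b_0}-\lambda\|^2+(B^*)^2+2^{\nu^*}/n.\tag{11}$$

For (6), take $\nu^*=\max(m_1,m_2,K-J,\lceil\log_2\log n\rceil)$. Then $2^{\nu^*}\lesssim D_m+\log n+N_w\log^4n/n$. Apply Proposition 1 and Lemma 3(i) in (11).

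For (7), take $w=(m,m\vee k,|m\vee k|)$, for which $N_w\lesssim n$, and $\nu^*=\max(m_1,m_2,k_1,k_2,\lceil\log_2\log n\rceil)$. Apply Proposition 1 and Lemma 3(ii), noting that $H_{m\vee k}$ contains $H_m$ and $H_k$. □

### 4.2. Proof of Lemma 1

For a strip $I$, put $\psi_I(y)=\int_I\psi(x,y)dx$, so that
$$\sum_I\psi_I^2(y)\le2^{-J}\int\psi^2(x,y)dx.$$
Let $R_I(y)$ count the individuals with $X_i\in I$ and $Y_i\ge y$. It is binomial, with success probability at least $2^{-J}/M$. Hence
$$\mathbb E\frac{\mathbf 1(R_I(y)>0)}{R_I(y)}\le\frac{2M2^J}{n'},\qquad\mathbb P(R_I(y)=0)\le e^{-\log^2n/M}\le\frac1n.\tag{12}$$

Let $g_I(y)$ be the average of $g(X_i,y)$ over these individuals, and zero if there are none. By (A0), the process counting the relevant event of individual $i$ has intensity $\mathbf 1(Y_i\ge y)g(X_i,y)$. Thus $\hat g(\psi)-\sum_I\int_0^1\psi_Ig_I$ is the terminal value of a martingale. Its second moment is
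$$\sum_I\int_0^1\psi_I^2\ \mathbb E\frac{g_I\mathbf 1(R_I>0)}{R_I}\,dy\lesssim\frac{\|\psi\|^2}{n'}.$$

It remains to bound $\int_0^1\sum_I\psi_I(g_I-\bar g_I)\,dy$, where $\bar g_I$ is the value of $\bar g$ on $I$. Fix $y$, and condition on all the strips $I(X_i)$ and indicators $\mathbf 1(Y_i\ge y)$. The covariates of the individuals at risk are then independent, with densities proportional to $f(\cdot,y)$ on their strips.

On strips with $R_I>0$, the variables $g_I-\bar g_I$ are therefore independent and centred, with variances at most $M^2/R_I$. We treat the other strips by the Cauchy–Schwarz inequality. With (12), this gives
$$\mathbb E\Big(\sum_I\psi_I(g_I-\bar g_I)\Big)^2\lesssim\sum_I\psi_I^2\Big(\frac{2^J}{n'}+2^J\,\mathbb P(R_I=0)\Big)\lesssim\frac1{n'}\int\psi^2(x,y)dx.$$
Jensen's inequality in $y$ ends the proof. □

### 4.3. Proof of Lemma 2

Write $(\hat g-\bar g)(\psi)=\hat g(\psi)-\langle\bar g,\psi\rangle$. Then
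$$(\hat\Gamma_w-\Gamma_w)(\ell,\phi)=(\hat q-\bar q)(\phi\hat h_w)+(\hat h-\bar h)(\Pi_w(\phi\bar q))-(\hat p-\bar p)(\phi\ell).$$
Lemma 1 bounds the last two terms. Applied conditionally on $\hat h_w$, it bounds the second moment of the first term by a multiple of $\mathbb E\|\phi\hat h_w\|^2/n'$.

Now apply Lemma 1 to an orthonormal basis of the restriction of $V_w$ to a cell $Q$. This gives $\mathbb E\int_Q\hat h_w^2\lesssim D_m^{-1}(1+N_w/n')$. By (9), $\mathbb E\|\phi\hat h_w\|^2\lesssim1+N_w/n'$. □

### 4.4. Proof of Lemma 3

Let $\phi\in S_{m'}$ with $\|\phi\|=1$.

*(i)* Comparing $G=\exp(-\int_0^yh)$ with $\exp(-\int_0^yh^\circ)$ in (8) gives $\|G-G^\circ\|\lesssim\|h-h^\circ\|$. We have the identities
$$\bar\pi-\pi^\circ=\frac{((G-G^\circ)(\pi-\pi^\circ))^\circ}{G^\circ},\qquad\bar p-\bar\pi\bar h=\overline{(\pi-\pi^\circ)(h-\bar h)},$$
$$\bar q-\lambda\bar\pi=\overline{\pi(\lambda-\lambda^\circ)}+(\lambda^\circ-\lambda)\bar\pi.$$
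They imply $\|\bar q-\lambda\pi^\circ\|+\|\bar p-\pi^\circ\bar h\|\lesssim B^\circ$. Put $g=\phi\lambda_m\pi^\circ$. By (10),
$$\big|\Gamma_{w'}(\lambda,\phi)+\langle g,\bar h-\Pi_{w'}\bar h\rangle\big|\lesssim B^\circ+\|\lambda-\lambda_m\|.$$

Let $P_i^j$ be the projection on piecewise polynomials of degree at most $3r$ at level $i$ in direction $j$, with $P^j_{-1}=0$. Each of $\phi$ and $\lambda_m$ has degree at most $r$ on the grid $m'$. Approximating $\pi^\circ$ with degree $r$ therefore gives
$$\|g-P_i^jg\|\lesssim\varepsilon_j(i)\quad(i\ge m_j'),\qquad\text{while}\qquad\|\bar h-P_i^j\bar h\|\le e_j(i).\tag{13}$$

The projections $\Delta_l=(P^1_{l_1}-P^1_{l_1-1})(P^2_{l_2}-P^2_{l_2-1})$ are mutually orthogonal and sum to the identity. Their sum over $l\le k'$ with $|l\vee m'|\le K'$ is $\Pi_{w'}$. So we must bound $\sum\|\Delta_lg\|\,\|\Delta_l\bar h\|$ over the omitted indices $l$.

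First consider the omitted indices with $l_j>k_j\vee m_j'$ for a given $j$. By Cauchy–Schwarz, (13), and the monotonicity of $e_j$ and $\varepsilon_j$, they contribute at most a multiple of $e_j(k_j)\varepsilon_j(k_j)$.

Any other omitted index satisfies $l\le k\vee m'\le k'$, and hence $|l\vee m'|>K'$. Condition (3) for $w'$ then forces $l>m'$ in both coordinates. Thus $m\le m'<l\le k$ and $|l|>K'\ge K$. By (13), this index contributes at most a multiple of $\min_je_j(l_j-1)\min_j\varepsilon_j(l_j-1)$. After a shift by $(1,1)$, these are terms of the last sum in (5).

*(ii)* Let $\zeta_*$ and $\lambda_*$ be the projections of $\zeta$ and $\lambda$ on $H_k$, and let $d_*=d(\zeta,H_k)+d(\lambda,H_k)$. Both projections are strip-constant. Averaging the identities $\lambda=\zeta h$ and $q=\zeta p$ gives
$$\|\zeta_*\bar h-\lambda_*\|+\|\bar q-\zeta_*\bar p\|\lesssim d_*.$$
The space $V_{w'}$ contains $H_k$ and is stable under multiplication by $H_k$. So $\Pi_{w'}$ fixes $\lambda_*$ and commutes with multiplication by $\zeta_*$. Hence $\|\zeta_*\Pi_{w'}\bar h-\lambda\|\lesssim d_*$. We conclude from (10) and
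$$\Gamma_{w'}(\lambda,\phi)=\langle\bar q-\zeta_*\bar p,\ \phi\,\Pi_{w'}\bar h\rangle+\langle\phi\bar p,\ \zeta_*\Pi_{w'}\bar h-\lambda\rangle.\qquad\square$$

### 4.5. Proof of Proposition 1

Let $v=\hat\lambda_{w,b_0}-\lambda_m$. Since $\lambda_m$ satisfies the constraint, $|\hat p(v\,\cdot)|_m\le2|\hat\Gamma_w(\lambda_m,\cdot)|_m$. Therefore
$$M^{-2}\|v\|\le|\langle\bar p,v\,\cdot\rangle|_m\le2|\hat\Gamma_w(\lambda_m,\cdot)|_m+|(\hat p-\bar p)(v\,\cdot)|_m.$$
For the first term, apply Lemma 2 to each $\varphi_a$, and use $|\Gamma_w(\lambda_m,\cdot)|_m\le|\Gamma_w(\lambda,\cdot)|_m+M\|\lambda-\lambda_m\|$.

For the second, note that $\int_Qv^2\le4b_0^2/D_m$ on each cell. Hence
$$|(\hat p-\bar p)(v\,\cdot)|_m^2\le\frac{4b_0^2}{D_m}\sum\big((\hat p-\bar p)(\varphi_a\varphi_{a'})\big)^2,$$
where the sum runs over the $O(D_m)$ pairs supported by a common cell. Since $\|\varphi_a\varphi_{a'}\|^2\lesssim D_m$, Lemma 1 bounds the expectation by a multiple of $D_m/n$. □

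### 4.6. Proof of Corollary 1

*Approximation errors.* Say that a bounded $g$ has regularity $s\le r$ in direction $j$ if $\omega_j(g,t)\lesssim t^s$. We use two classical facts, valid also in the uniform norm (DeVore and Lorentz, 1993, Chapters 2 and 6).

- By Whitney's inequality, piecewise polynomials of degree $r$ in direction $j$, on intervals of length $t$, approximate $g$ to order $t^s$. In $\mathbb L^2(A)$, one applies its averaged-modulus form on each line and integrates.
- By Marchaud's inequality, piecewise constants approximate $g$ to order $t^{s'}$ whenever $s'\le s$ and $s'<1$.

Regularity $s$ is equivalent to the existence, for every $t\le1$, of a function $g_t$ with
$$\|g_t\|_\infty\lesssim1,\qquad\|g-g_t\|\lesssim t^s,\qquad\|\partial_j^{r+1}g_t\|\lesssim t^{s-r-1}.\tag{14}$$
To obtain $g_t$, glue the local polynomial projections of $g$ with a smooth partition of unity at scale $t$. The converse follows from $\omega_j(g_t,t)\le t^{r+1}\|\partial_j^{r+1}g_t\|$.

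For smooth $\Phi$ and bounded vector-valued $v$ on $[0,1]$, the composition inequality of Moser (1966) gives $\|\partial^{r+1}\Phi(v)\|_2\lesssim1+\|\partial^{r+1}v\|_2$. Applied on each line in (14), it shows that smooth functions of bounded functions of regularity $s$ have regularity $s$. In direction 2, (14) is also preserved by $g\mapsto\int_0^yg$ and by $g\mapsto g^\circ$.

It follows that $h=\lambda/\zeta$ has regularity $\alpha_j\wedge\beta_j$ in direction $j$. In turn, $G$ and $\bar h=(Gh)^\circ/G^\circ$ have regularity $\alpha_2\wedge\beta_2$ in direction 2. Also $\omega_2^\infty(\pi^\circ,t)\le\omega_2^\infty(\pi,t)$.

Put $\eta=2^{-3J/4}$. Marchaud's inequality, with (8) and its uniform analogue, gives
$$\|\lambda-\lambda^\circ\|\lesssim2^{-\alpha_1J}+\eta,\qquad\|\pi-\pi^\circ\|_\infty\lesssim2^{-\gamma_1J}+\eta,$$
$$\|h-h^\circ\|+\|h-\bar h\|\lesssim2^{-(\alpha_1\wedge\beta_1)J}+\eta.$$
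Whitney's inequality now yields, for $i\le J$ and $j=1,2$,
$$e_j(i)\lesssim2^{-(\alpha_j\wedge\beta_j)i}+\eta,\qquad\varepsilon_j(i)\lesssim2^{-\gamma_ji}+\eta.\tag{15}$$

*Choice of the model.* Set
$$a=2/\bar\alpha,\qquad\rho=2/\bar s,\qquad\rho^*=\max(\rho,2+a),\qquad t=n^{-2/(2+a+\rho^*)}.$$
Then $t^2\asymp\mathcal R_n$ and $\eta\log^2n\lesssim t$. With $\theta=\log_2(1/t)$ and $v_j=1/(\alpha_j\wedge s_j)$, take $m_j=\lceil\theta/\alpha_j\rceil$ and $k_j=\lceil\theta v_j\rceil$.

Under (R), either $v_j\le\max(2,1/\alpha_j)<2+a$ or $2v_j=\max(a,\rho)$. In both cases $v_j<(2+a+\rho^*)/2$, so $k_j\le J$ for large $n$. The bounds above give
$$\|\lambda-\lambda_m\|+B^\circ+\sum_je_j(k_j)\varepsilon_j(k_j)\lesssim t.$$
Moreover, $\log^4n\lesssim D_m\asymp t^{-a}$, $D_m/n\lesssim t^2$ and $D_mt^{-\rho^*}/n^2\asymp t^2$. It remains to choose $K$.

If $v_1+v_2\le\rho^*$, take $K=|k|$. Then $N_w\lesssim t^{-\rho^*}$, and (6) gives the bound $t^2$. This covers the isotropic case and the case where $s_j\ge\alpha_j$ for some $j$. It also covers the other proportional cases, where $v_1+v_2=\rho$.

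Otherwise, $1/2\le s_j<\alpha_j$ for both $j$. If $\rho\ge2+a$, put $\rho'=\rho$. If $\rho<2+a$, choose $\rho'$ with
$$\max(\rho,\ 2+1/\alpha_1,\ 2+1/\alpha_2)<\rho'<2+a.$$
Then $K=\min(|k|,\lceil\rho'\theta\rceil)$ satisfies (3) for large $n$, and $N_w\lesssim t^{-\rho'}\log n$.

The last sum in (5) has $O(\log^2n)$ terms. By (15) and the definition of $\bar s$, each is at most a multiple of $2^{-|l|/\rho}+\eta\lesssim t^{\rho'/\rho}+\eta$. Thus (6) gives $t^2$ if $\rho<2+a$, that is, if $\bar s>\bar\alpha/(\bar\alpha+1)$. It gives $t^2\log^4n$ otherwise. □

For the last claim of Remark 1, let $\gamma=0$ and $\beta_1,\beta_2<1$. With the same $m,k$ and $K=|k|$, Marchaud's inequality gives $d(\zeta,H_k)+d(\lambda,H_k)\lesssim t$. By Lemma 3(ii) and Proposition 1, $\hat\lambda_{w,b_0}$ has risk $O(t^2)$, with no lower bound on $\zeta$.

### 4.7. Proof of Theorem 2

We mix over nuisance functions, as in Robins *et al.* (2009) and Kennedy *et al.* (2024), on the vertices of a hypercube, as in Bonvini *et al.* (2023). Overlapping perturbations and their connected components were used by Shen *et al.* (2020). Here the law of $(X,Y)$ is perturbed as well. We handle this with the next lemma, whose proof in Section 4.8 is a cluster expansion of the kind used in statistical mechanics.

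**Lemma 4.** *Let $P_0$ be a probability, and $\sim$ a symmetric relation with $P_0\{o':o'\sim o\}\le\tau$ for all $o$. Let $W,W'$ be random functions, each satisfying the following conditions:*

- *it is bounded by $\eta\le1/2$, has $P_0$-integral zero, and has expectation zero at every point;*
- *its restrictions to two finite sets with no related pair between them are independent.*

*Suppose that $|W-W'|\le\eta'\mathbf 1_Q$ and $n\tau\le1/60$. Then the Kullback–Leibler divergence between the mixtures $\mathbb E[((1+W)P_0)^{\otimes n}]$ and $\mathbb E[((1+W')P_0)^{\otimes n}]$ is at most an absolute constant times $n^2\tau P_0(Q)(\eta\eta')^2$.*

Keep the notation $a,\rho,\rho^*,t$ of Section 4.6. Let $X$ be uniform, and let $\lambda=\lambda_C=1$ and $\pi=1/2$ for $y>1$.

Cut $[0,1]\times[1/4,3/4]$ into $D=d_1d_2$ equal rectangles $Q_v$, with $d_j=\lceil t^{-1/\alpha_j}\rceil$ in direction $j$. Inside each, place a rescaled copy $\Theta_v$ of a fixed nonzero smooth bump with values in $[0,1]$. For $\sigma\in\{0,1\}^D$, let $\Theta_\sigma=\sum_v\sigma_v\Theta_v$.

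We construct mixtures of laws in $\mathcal P(\alpha,\beta,\gamma)$, indexed by $\sigma$, with three properties:

- $\lambda$ is determined by $\sigma$, and on $Q_v$ by $\sigma_v$;
- changing $\sigma_v$ changes $\lambda$ by at least a multiple of $t^2/D$ in squared norm;
- changing $\sigma_v$ gives a bounded Kullback–Leibler divergence.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the minimax risk below by a multiple of $t^2\asymp\mathcal R_n$.

**Case $\rho\le2+a$.** Take $\lambda=\lambda_C=1+t\Theta_\sigma$ and $\pi=1/2$, so that $\zeta=1/2$. These laws belong to the class for large $M$. The divergence between neighbours is
$$n\int_AG\,\{h\log(h/h')-h+h'\}\lesssim nt^2/D\le1.$$

**Case $\rho>2+a$.** Choose $u\ge0$ with $u_1+u_2=\rho$ and $\max_j\beta_ju_j+\max_j\gamma_ju_j=1$. Under the first alternative of (R), $u_j\le1/s_j\le2$ for both $j$, and so $u_j\ge\rho-2>a$. Under the second, $u_j=\rho/2$. In both cases $u_j>1/\alpha_j$. Put
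$$\kappa_j=t^{-u_j},\qquad\epsilon_1=t^{\max_j\beta_ju_j},\qquad\epsilon_2=t^{\max_j\gamma_ju_j}.$$
Then $\epsilon_1\epsilon_2=t$, $d_j\le2\kappa_j$ and $n/(\kappa_1\kappa_2)=t^{(\rho-2-a)/2}\to0$.

*The random laws.* Take a smooth $\psi$, supported in $(-1,1)^2$, with $\sum_{i\in\mathbb Z^2}\psi^2(\cdot-i)=1$. Put $\psi_i(x,y)=\psi((\kappa_1x,\kappa_2y)-i)$. With independent phases $\vartheta_i$, uniform on the circle, define
$$F_1=\kappa_2^{-1}\sum_i\psi_i\sin(\kappa_2y+\vartheta_i),\qquad F_2=2\sum_i\psi_i\cos(\kappa_2y+\vartheta_i).$$
These fields are centred, and at every point
$$\mathbb E(F_1F_2)=0,\qquad\mathbb E(F_2\,\partial_2F_1)=1.\tag{16}$$

Let $\chi(y)$ be smooth, equal to one on $[1/4,3/4]$ and to zero near $0$ and $1$. For a small constant $c>0$, set
$$(a_1,a_2)=\begin{cases}c\,(\epsilon_1\Theta_\sigma,\ \epsilon_2)&\text{if }\epsilon_1\le\epsilon_2,\\ c\,(\epsilon_1\chi,\ \epsilon_2\Theta_\sigma)&\text{otherwise.}\end{cases}$$
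In both cases $a_1a_2=c^2t\Theta_\sigma$. On $A$, define
$$G=1-\frac y2-a_1F_1,\qquad\varrho=-\partial_2G,\qquad\pi=\frac12-2a_1a_2+a_2F_2,\qquad\lambda=\frac1{4(1-4a_1a_2)}.$$
We have $G(x,0)=1$, $G(x,1)=1/2$ and $\varrho=1/2+O(c)$. For small $c$, the function $\lambda_C=\varrho/G-\lambda$ is positive. We thus obtain a law satisfying (A0)–(A1), in which $(X,Y)$ has density $\varrho$ on $A$ and $\zeta=\lambda G/\varrho$ is bounded below. The function $\lambda$ does not depend on the phases and has the required separation.

*Regularity.* For $0\le i\le r+1$, the product and chain rules give
$$|\partial_j^i(\lambda-\tfrac14)|\lesssim t\,d_j^i,\qquad|\partial_j^i(\zeta-\tfrac12+\tfrac y4)|\lesssim\epsilon_1\kappa_j^i,\qquad|\partial_j^i(\pi-\tfrac12)|\lesssim\epsilon_2\kappa_j^i.$$
Bounds of the form $\epsilon\kappa^i$ imply $\omega_j^\infty(\cdot,z)\lesssim\epsilon\min(1,\kappa z)^{r+1}$. Since $td_j^{\alpha_j}\lesssim1$, $\epsilon_1\kappa_j^{\beta_j}\le1$ and $\epsilon_2\kappa_j^{\gamma_j}\le1$, every realization belongs to $\mathcal P(\alpha,\beta,\gamma)$ for large $M$.

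*Divergence.* On $A$, recorded failures, recorded censorings and unlabelled events have densities $\pi\lambda G$, $\pi\varrho-\pi\lambda G$ and $\varrho-\pi\varrho$. By (16),
$$\mathbb E\varrho=\frac12,\qquad\mathbb E(\pi\varrho)=\frac12\Big(\frac12-2a_1a_2\Big)+a_1a_2=\frac14,\qquad\mathbb E(\pi\lambda G)=\frac{1-y/2}8.$$
So the mean law $P_0$ of one observation does not depend on $\sigma$, and its three densities are at least $1/16$ on $A$.

Each law is therefore $(1+W_\sigma)P_0$, where $W_\sigma$ is centred, vanishes for $y>1$, and satisfies $|W_\sigma|\lesssim c(\epsilon_1\vee\epsilon_2)$. Changing $\sigma_v$ changes $W_\sigma$ only above $Q_v$, and by at most a multiple of $c(\epsilon_1\wedge\epsilon_2)$.

Relate two observations if both lie above $A$, with $|x-x'|<2/\kappa_1$ and $|y-y'|<2/\kappa_2$. Unrelated observations involve disjoint sets of phases. For small $c$ and large $n$, Lemma 4 applies with $\tau=8/(\kappa_1\kappa_2)$. It bounds the divergence between neighbours by a multiple of
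$$\frac{n^2t^2}{D\kappa_1\kappa_2}\le n^2t^{2+a+\rho}=1.\qquad\square$$

### 4.8. Proof of Lemma 4

For $I\subset\{1,\dots,n\}$, let $L_I=\mathbb E\prod_{i\in I}(1+W(o_i))$, and define $L_I'$ likewise. These are the marginal densities of the two mixtures, and both are at least $2^{-|I|}$.

Expand the products. The terms of degree at most one have equal expectations. Corresponding terms of degree $j\ge2$ differ by at most $j\eta^{j-1}\eta'\le2\eta\eta'$. Hence
$$|L_I'-L_I|\le2\cdot2^{|I|}\eta\eta',\qquad|\log(L_I'/L_I)|\le2\cdot4^{|I|}\eta\eta'.$$
Define
$$g_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\log(L'_{I'}/L_{I'}).$$
Then $|g_I|\le2\cdot5^{|I|}\eta\eta'$. By Möbius inversion, the full log-likelihood ratio is $\sum_Ig_I$.

Clearly $g_I=0$ if $|I|\le1$, or if no $o_i$ with $i\in I$ lies in $Q$. Also $g_I=0$ if the graph of $\sim$ on $(o_i)_{i\in I}$ is disconnected. Indeed, the marginal densities then factor over two nonempty parts, and the alternating sum cancels.

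A connected graph contains a spanning tree, and there are $j^{j-1}$ rooted trees on $j$ labelled vertices. Placing the root in $Q$, we obtain for $|I|=j$
$$P_0^{\otimes I}(g_I\ne0)\le j^{j-1}P_0(Q)\tau^{j-1}.$$
Since $\binom njj^{j-1}\le(en)^j$, the sum of the two directed divergences is
$$\sum_I\int g_I\,(L_I'-L_I)\,dP_0^{\otimes I}\le4(\eta\eta')^2P_0(Q)\sum_{j\ge2}(10en)^j\tau^{j-1}.$$
The ratio of this geometric series is $10en\tau<1/2$, which proves the lemma. □

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

Bonvini, M., Kennedy, E. H. and Keele, L. J. (2023). Minimax optimal subgroup identification. Preprint.

Brunel, E., Comte, F. and Guilloux, A. (2013). Nonparametric estimation for survival data with censoring indicators missing at random. *J. Statist. Plann. Inference* **143**; HAL hal-00679799.

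Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **47**, 1171–1196.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation.* Birkhäuser.

Efromovich, S. (2024). Conditional hazard rate estimation for right censored data. *Bernoulli* **30**, 2423–2449.

Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* **37**, 542–568.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

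Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**, 793–816.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

McKeague, I. W. and Utikal, K. J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18**, 1172–1187.

Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations, I. *Ann. Scuola Norm. Sup. Pisa* **20**, 265–315.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**, 1305–1321.

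Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–3618.

Subramanian, S. (2006). Survival analysis for the missing censoring indicator model using kernel density estimation techniques. *Stat. Methodol.* **3**, 125–136.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Laan, M. J. and McKeague, I. W. (1998). Efficient estimation from right-censored data when failure indicators are missing at random. *Ann. Statist.* **26**, 164–182.

Wang, Q. and Shen, J. (2008). Estimation and confidence bands of a conditional survival function with censoring indicators missing at random. *J. Multivariate Anal.* **99**, 928–948.
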